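# The Sample Complexity of Federated Conditional Stochastic Optimization under Smoothness in Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (NeurIPS 2023) give two rates for nonconvex federated conditional stochastic optimization: $O(\epsilon^{-6})$ samples for their basic method FCSG, and $O(\epsilon^{-5})$, described as optimal, for the accelerated method Acc-FCSG-M. Their displayed assumptions require the losses to be smooth and Lipschitz only in expectation. We prove that under these assumptions every algorithm needs $\tilde\Omega(\epsilon^{-6})$ samples, even if it sees each sampled function in full, reuses all its data and communicates freely. The basic rate is therefore optimal up to logarithms, and the accelerated rate requires a stronger hypothesis.

More generally, suppose that the outer loss is smooth in $p$-th moment and Lipschitz in $k$-th moment, and that each task supplies $Q$ outer samples. We show that the dimension-free minimax sample complexity is

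$$\tilde\Theta\big(\epsilon^{-4}+\epsilon^{-\gamma}/Q\big),\qquad \gamma=4+\frac{k}{k-1}\Big(\frac3p-2\Big)_+ ,$$

for all $p\in[1,2]$ and $k\in[2,\infty]$. A first-order federated algorithm attains this bound in $O(\epsilon^{-2})$ communication rounds.

## 1 Introduction

In meta-learning, invariant learning and instrumental variable regression, a loss is applied to a conditional mean that must itself be estimated. Wu et al. [1] study the federated form of this conditional stochastic optimization (CSO) problem with $N$ workers:

$$\min_{x\in\mathbb R^d}\ F(x)=\frac1N\sum_{n=1}^N\mathbb E_{\xi^n}f_{\xi^n}\big(\mathbb E_{\eta^n\mid\xi^n}\,g_{\eta^n}(x,\xi^n)\big).\tag{1}$$

Their main application is model-agnostic meta-learning (MAML). There the outer sample $\xi$ is a task together with one query point, and the inner sample $\eta$ is a support point of that task. They show that FCSG finds an $\epsilon$-stationary point with $O(\epsilon^{-6})$ samples. For Acc-FCSG-M they state $O(\epsilon^{-5})$, and they infer optimality from a lower bound of Hu et al. [3].

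That lower bound concerns an abstract oracle with a fixed bias, so it does not determine how many samples Problem (1) requires. When every realization of the loss is smooth, multilevel Monte Carlo already needs only $\tilde O(\epsilon^{-4})$ samples [4]. However, the inequalities displayed in [1, Assumptions 3.1 and 3.2] ask for less:

$$\mathbb E\|\nabla f_\xi(y)-\nabla f_\xi(y')\|\le S_f\|y-y'\|,\qquad \mathbb E\|\nabla f_\xi(y)\|^2\le L_f^2.\tag{2}$$

This weaker condition is useful. Let $f_\xi(y)=\ell(y-b)$, where $\ell$ is differentiable, convex and 1-Lipschitz, and the label $b$ has density at most $\kappa$. Then (2) holds with $S_f=2\kappa$, however closely $\ell$ approximates a hinge or a pinball loss. No mean-square smoothness constant is uniform over such losses. This leads to the question we address: *how many samples does Problem (1) require when the loss is smooth only on average?*

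We answer it up to logarithmic factors. Our contributions are as follows.

1. We prove an $\tilde\Omega(\epsilon^{-6})$ lower bound under the displayed assumptions of [1]. It holds for every learner and every number of workers, already for inner maps $g_\eta(x)=x+\eta$.

2. We determine the complexity for all moment exponents $p\in[1,2]$ and $k\in[2,\infty]$. The rate $\epsilon^{-5}$ is the minimax rate for uniformly Lipschitz losses that are smooth in first moment. With one outer sample per task, the rate $\epsilon^{-4}$ is attainable exactly when $p\ge3/2$.

3. We quantify the value of the query set. With $Q$ query points per task, the complexity under (2) is $\tilde\Theta(\epsilon^{-4}+\epsilon^{-6}/Q)$.

4. We give a matching federated algorithm. It is first-order, keeps no state for past tasks and uses $O(\epsilon^{-2})$ rounds.

## 2 Related Work

### 2.1 Conditional Stochastic Optimization

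Hu et al. [2] analyzed sample average approximation for CSO. The methods BSGD and BSpiderBoost of [3] use $O(\epsilon^{-6})$ and $O(\epsilon^{-5})$ samples, and [1] gives federated counterparts of these rates. Multilevel Monte Carlo gradients reduce the cost to $\tilde O(\epsilon^{-4})$ [4]. They have been combined with variance reduction [6] and extended to more than two stages [7]. He and Kasiviswanathan [5] obtain $O(\epsilon^{-3.5})$ under higher-order smoothness. These improvements use more regularity of the sampled loss than (2) provides. Fallah et al. [17] give upper bounds for MAML in terms of the task, support and query batch sizes.

### 2.2 Lower Bounds for Stochastic Nonconvex Optimization

Carmon et al. [8] introduced the chain functions used in most lower bounds for stationary points. For single-level problems, Arjevani et al. [9] proved that $\Omega(\epsilon^{-4})$ gradient queries are needed under bounded variance, and $\Omega(\epsilon^{-3})$ under mean-square smoothness. Fradin et al. [10] interpolate between these cases for zero-respecting methods, using the same moment smoothness that we use. Theirs is the closest result to ours. With finite variance, none of these bounds exceeds $\epsilon^{-4}$, and we know of no larger bound for Problem (1) that allows general use of the samples.

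Lower bounds that allow a sample to be revisited appear in [9, 11], but they charge for every evaluation. We charge only for drawing a sample, as in the global oracle model of Foster et al. [12]. The usual chains become easy in this model, because a few sampled functions reveal the whole chain.

Our construction borrows the monotone links of [8] and the rare, amplified signals of [9]. It hides information with one-time pads, as Hardt and Ullman [13] do in adaptive data analysis. Its tensor maps are real analogues of the beam splitter and partial trace of quantum optics. Our algorithm combines multilevel Monte Carlo [14, 4] with the normalized steps of SPIDER [15]. Dyadic refresh schedules appear in [16, 11].

## 3 Preliminary

Each worker has a distribution over **tasks** $\zeta$. Given the task, outer samples $\xi$ and inner samples $\eta$ are drawn independently, and $g_\eta(\cdot,\xi)$ depends on $\xi$ only through $\zeta$. We write $g_\eta(x)$ for short. This is the structure of the MAML objective in [1, Section 5.2]. Any instance of (1) has this form with $\zeta=\xi$.

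Put $f_\zeta=\mathbb E[f_\xi\mid\zeta]$ and $g_\zeta=\mathbb E[g_\eta\mid\zeta]$. Then $F(x)=\mathbb E f_\zeta(g_\zeta(x))$, where $\zeta$ is drawn from a uniformly random worker.

A **learner** may perform the following operations in any adaptive order. Each counts as one sample.

- Draw a new task at a chosen worker and receive a handle for it.
- For any handle, draw an outer sample and receive the whole function $f_\xi$. This is allowed at most $Q$ times per task.
- For any handle, draw an inner sample and receive the whole function $g_\eta$.

Computation, memory and communication are free. Sample complexity is the total over all workers. The algorithms of [1] are learners with $Q=1$.

**Table 1.** Total samples needed for $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$. The exponents $p$ and $k$ are defined in Section 3.1.

| Setting | Earlier results | This paper |
|---|---|---|
| $p=1,\ k=2,\ Q=1$ | $O(\epsilon^{-6})$; $O(\epsilon^{-5})$ also stated in [1] | $\tilde\Theta(\epsilon^{-6})$ |
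| $p=1,\ k=\infty,\ Q=1$ | as above | $\tilde\Theta(\epsilon^{-5})$ |
| $p\ge3/2$, any $k$ and $Q$ | $\tilde O(\epsilon^{-4})$ if every loss is smooth [4] | $\tilde\Theta(\epsilon^{-4})$ |
| $p=1,\ k=2$, any $Q$ | as in the first row | $\tilde\Theta(\epsilon^{-4}+\epsilon^{-6}/Q)$ |

### 3.1 Assumptions

All sampled functions are continuously differentiable, and Jacobians are measured in operator norm. Write $\|X\|_{q\mid\zeta}=(\mathbb E[\|X\|^q\mid\zeta])^{1/q}$, with the essential supremum when $q=\infty$. Fix $p\in[1,2]$ and $k\in[2,\infty]$. The following hold for every task and all points.

**Assumption 3.1 (Smoothness).**
$$\|\nabla f_\xi(y)-\nabla f_\xi(y')\|_{p\mid\zeta}\le S_f\|y-y'\|,\qquad \|\nabla g_\eta(x)-\nabla g_\eta(x')\|_{1\mid\zeta}\le S_g\|x-x'\|.$$

**Assumption 3.2 (Bounded gradient).** $\|\nabla f_\xi(y)\|_{k\mid\zeta}\le L_f$ and $\|\nabla g_\eta(x)\|_{2\mid\zeta}\le L_g$.

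**Assumption 3.3 (Bounded variance and gap).** $\|g_\eta(x)-g_\zeta(x)\|_{2\mid\zeta}\le\sigma_g$ and $F(0)-\inf F\le\Delta$.

For $(p,k)=(1,2)$ these are the inequalities of [1], imposed task by task. Upper bounds use this form because $\nabla f_\xi$ is evaluated at points that depend on the task. The taskwise inequalities imply the unconditional ones, so our lower bound covers both readings.

We fix positive values of $S_f,S_g,L_f,L_g,\sigma_g,\Delta$. Hidden constants may depend on these values and on $p$ and $k$. They do not depend on $N$, $Q$ or the dimensions. We put $k'=k/(k-1)$, with $k'=1$ when $k=\infty$, and

$$\gamma=4+k'\,(3/p-2)_+\in[4,6].$$

## 4 Main Results

### 4.1 Lower Bound

**Theorem 4.1.** There are $c,\epsilon_0>0$ such that the following holds for all $\epsilon\le\epsilon_0$ and all $N,Q\ge1$. Put $\tilde\epsilon=\epsilon\log(1/\epsilon)$. For every learner that draws at most

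$$c\,\big(\tilde\epsilon^{-4}+\tilde\epsilon^{-\gamma}/Q\big)$$

samples, there is an instance satisfying Assumptions 3.1–3.3 on which its output $\hat x$ obeys

$$\mathbb P\big(\|\nabla F(\hat x)\|>2\epsilon\big)\ge 3/4 .$$

In this instance all workers have the same distribution. If $L_g,\sigma_g\ge1$, its inner maps are $g_\eta(x)=x+\eta$.

The proof is in Appendices A and B.

**Corollary 4.2.** Under the inequalities displayed in Assumptions 3.1–3.3 of [1], any dimension-free guarantee $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ with $Q=1$ requires $\Omega(\epsilon^{-6}/\log^6(1/\epsilon))$ samples in total.

*Proof.* Take $(p,k)=(1,2)$, so that $\gamma=6$. The conclusion of Theorem 4.1 gives $\mathbb E\|\nabla F(\hat x)\|^2\ge3\epsilon^2$. ∎

**Remark 4.3.** The per-worker complexity $O(N^{-1}\epsilon^{-6})$ of FCSG and FCSG-M is thus optimal up to logarithms. The $O(N^{-1}\epsilon^{-5})$ guarantee in [1, Corollary 4.8] cannot hold under the displayed assumptions alone. Its proof uses the first-moment estimate of [1, Lemma A.2(b)] as a second-moment estimate.

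The prose of Assumption 3.1 in [1] can also be read as requiring every realization to be smooth. Corollary 4.2 does not apply to that reading. The rate $\epsilon^{-5}$ is then not optimal, by [4] or by Theorem 4.5 below.

**Remark 4.4.** The exponent 6 comes from three factors of about $\epsilon^{-2}$. The instance hides a long string $\theta$, and each task holds an encrypted partial copy of it.

- A task reveals its key only after about $\epsilon^{-2}$ inner samples.
- The key fits the task's outer sample with probability about $\epsilon^2$. First-moment smoothness lets these rare samples be amplified by $\epsilon^{-2}$.
- Each decrypted copy leaves a small fraction of $\theta$ unknown. The objective magnifies this remainder until it blocks further descent, so about $\epsilon^{-2}$ copies are needed.

The third point is what defeats data reuse, and it takes most of the proof. Note also that $x+\eta$ is one gradient step on a linear support loss. The instance therefore has the form of the MAML objective of [1], which allows the support and query distributions to differ.

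### 4.2 A Matching Federated Algorithm

For one task, let $\hat g_m$ and $\widehat{\nabla g}_m$ be the averages of $g_\eta$ and $\nabla g_\eta$ over two independent inner batches of size $m$. Define

$$G_m(x;\xi)=\widehat{\nabla g}_m(x)^\top\nabla f_\xi(\hat g_m(x)).$$

Algorithm 1 keeps one anchor point $z_\ell$ for each batch size $4^\ell$. Its increments change the batch size and the anchor together:

$$Y_0=G_1(z_0;\xi),\qquad Y_\ell=G_{4^\ell}(z_\ell;\xi)-G_{4^{\ell-1}}(z_{\ell-1};\xi)\quad(\ell\ge1).$$

Both terms of $Y_\ell$ use the same task and the same outer sample.

**Algorithm 1 (Anchored multilevel method).**

**Input:** depth $L$ and task counts $n_0,\dots,n_L$. Set $\delta=2^{-L}$, $T=4^L$, $x_0=0$ and $Q_\ell=\min\{Q,4^\ell\}$.

For $t=0,\dots,T-1$:

1. For each $\ell=0,\dots,L$ such that $2^{L-\ell}$ divides $t$, in increasing order:
   - Set $z_\ell=x_t$.
   - Draw $n_\ell$ new tasks, each at an independent uniformly random worker. For each task, draw its inner batches and $Q_\ell$ outer samples.
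   - The server stores the average $d_\ell$ of the resulting $n_\ell Q_\ell$ values of $Y_\ell$.
2. The server sets $u_t=\sum_\ell d_\ell$ and broadcasts $x_{t+1}=x_t-\delta u_t/\|u_t\|$, with $0/0=0$.

**Output:** a uniformly random $\hat x$ from $x_0,\dots,x_{T-1}$.

**Theorem 4.5.** Suppose Assumptions 3.1–3.3 hold and $\epsilon\le1/2$. With the parameters in Appendix C, Algorithm 1 satisfies $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$. It uses $O(\epsilon^{-2})$ communication rounds and

$$O\big(\epsilon^{-4}+\epsilon^{-\gamma}/Q\big)$$

samples, with an extra factor $\log^4(1/\epsilon)$ when $p=3/2$. Each worker draws a $1/N$ fraction of the samples in expectation.

**Corollary 4.6.** For all $N,Q\ge1$, the dimension-free minimax sample complexity of reaching $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ under Assumptions 3.1–3.3 is $\tilde\Theta(\epsilon^{-4}+\epsilon^{-\gamma}/Q)$.

**Remark 4.7.** For $k=2$ and $Q=1$, the exponent is $\max\{4,6/p\}$. The corresponding single-level gradient complexity has exponent $2+2/p$ [10], which has no threshold in $[1,2]$. The threshold $p=3/2$ is therefore an effect of nesting. Under (2), a larger query set lowers the total cost in proportion to its size until $Q\approx\epsilon^{-2}$, the size of the largest support batch.

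## 5 Conclusion

We determined the sample complexity of nonconvex federated CSO under moment assumptions, up to logarithms. Each of the rates $\epsilon^{-6}$, $\epsilon^{-5}$ and $\epsilon^{-4}$ found in the literature is the minimax rate for a natural class of outer losses. Under the displayed assumptions of [1] the answer is $\epsilon^{-6}$. Stronger moment bounds or more query points per task lower it, but no change of algorithm does.

**Limitation.** The hard instances have dimension doubly exponential in a power of $1/\epsilon$. They rule out dimension-free guarantees, such as those of [1], but not better rates in moderate dimension. Our bounds differ by a polylogarithmic factor. The upper bound controls the first moment of the gradient norm, and we prove no lower bound on communication.

## A Supplementary Material

In Appendices A and B, $C$ denotes an absolute constant that may change from line to line.

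### A.1 Basic Lemma

Let $w$ be an integer larger than a suitable absolute constant, and let $B\ge4$ be even. Put

$$\mu=2^{-w},\qquad D=\mu^{-B}/4,\qquad \mathcal E=(\mathbb R^2)^{\otimes D}.$$

For a *resolution* $\lambda\in(0,1]$, let $\psi_\lambda^+=(1,0)$ and $\psi^-_\lambda=(e^{-\lambda},\sqrt{1-e^{-2\lambda}})$. Let $P^\pm_\lambda$ be the orthogonal projector onto $\psi^\pm_\lambda$. We encode $\theta\in\{\pm1\}^D$ as

$$\varphi_\lambda(\theta)=\bigotimes_{i=1}^D\psi_\lambda^{\theta_i}\in\mathcal E .$$

This is a unit vector with nonnegative entries. If $\theta$ and $\theta'$ differ in $h$ places, then $\langle\varphi_\lambda(\theta),\varphi_\lambda(\theta')\rangle=e^{-\lambda h}$.

Let $\mathcal M=\{-1,0,1\}^D$, regarded as the group $\mathbb Z_3^D$. For $M\in\mathcal M$, let $\Pi_\lambda(M)$ be the tensor product whose $i$-th factor is $P_\lambda^{M_i}$ if $M_i\neq0$, and $I$ otherwise. It is an orthogonal projector.

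A *message of density $\rho$* is a random $M$ with independent coordinates, where $M_i=\theta_i$ with probability $\rho$ and $M_i=0$ otherwise. For such a message,

$$\mathbb E\,\Pi_\lambda(M)=A_{\lambda,\rho}(\theta):=\bigotimes_{i=1}^D\big(I-\rho(I-P_\lambda^{\theta_i})\big).$$

We omit $\theta$ when it is fixed. For fixed $\lambda$, these matrices have a common eigenbasis with eigenvalues $(1-\rho)^j$, $0\le j\le D$. The only eigenvector with $j=0$ is $\varphi_\lambda$. Hence $A_{\lambda,\rho}\varphi_\lambda=\varphi_\lambda$ and

$$\varphi_\lambda\varphi_\lambda^\top\preceq A_{\lambda,\mu}\preceq A_{\lambda,\rho}\preceq I\qquad(0\le\rho\le\mu).\tag{3}$$

**Lemma A.1.**

(a) Every message satisfies $\Pi_\lambda(M)\varphi_\lambda=\varphi_\lambda$. If its density is $1-\mu$, then $\mathbb E\|\Pi_\lambda(M)v-\langle v,\varphi_\lambda\rangle\varphi_\lambda\|^2\le\mu\|v\|^2$ for every fixed $v$.

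(b) For $\lambda\le1/2$ there is a linear isometry $U_\lambda:\mathcal E\to\mathcal E\otimes\mathcal E$ with $U_\lambda\varphi_{2\lambda}(\theta)=\varphi_\lambda(\theta)\otimes\varphi_\lambda(\theta)$ for all $\theta$.

(c) For $0<\lambda'\le\mu\lambda/2$ there are $\rho\in[0,\mu]$ and a bilinear map $\mathcal D_{\lambda,\lambda'}:\mathcal E\times\mathcal E\to\mathcal E$ of norm at most 1 such that, for all $v$ and $\theta$,

$$\langle\mathcal D_{\lambda,\lambda'}(v,v),\varphi_{\lambda'}(\theta)\rangle=v^\top A_{\lambda,\rho}(\theta)\,v .$$

*Proof.* (a) The first claim holds factor by factor. It follows that $\Pi_\lambda(M)-\varphi_\lambda\varphi_\lambda^\top$ is a projector. The expectation therefore equals $v^\top(A_{\lambda,1-\mu}-\varphi_\lambda\varphi_\lambda^\top)v\le\mu\|v\|^2$.

(b) For $0<\kappa<\lambda$, define $V:\mathbb R^2\to\mathbb R^2\otimes\mathbb R^2$ by $V\psi_\lambda^\pm=\psi^\pm_\kappa\otimes\psi^\pm_{\lambda-\kappa}$. It preserves the Gram matrix of a basis, so it is an isometry. After reordering factors, $V^{\otimes D}$ maps $\varphi_\lambda(\theta)$ to $\varphi_\kappa(\theta)\otimes\varphi_{\lambda-\kappa}(\theta)$. Splitting the resolution $2\lambda$ into equal halves gives $U_\lambda$.

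(c) Take $\kappa=\lambda'/2$ above. Regard $V^{\otimes D}v$ as a matrix $X_v$, whose Frobenius norm is $\|v\|$. Define

$$\mathcal D_{\lambda,\lambda'}(v,v')=U_\kappa^\top\operatorname{vec}(X_vX_{v'}^\top).$$

This has norm at most $\|v\|\|v'\|$, and

$$\langle\mathcal D_{\lambda,\lambda'}(v,v),\varphi_{\lambda'}\rangle=\|X_v^\top\varphi_\kappa\|^2=v^\top\Big(\bigotimes_iV^\top(P_\kappa^{\theta_i}\otimes I)V\Big)v .$$

The symmetric $2\times2$ matrix $V^\top((I-P_\kappa^\pm)\otimes I)V$ annihilates $\psi_\lambda^\pm$, so it equals $\rho(I-P^\pm_\lambda)$ for some $\rho$. Evaluating both quadratic forms at $\psi_\lambda^\mp$ gives

$$\rho=\frac{1-e^{-\lambda'}}{1-e^{-2\lambda}}\le\frac{2\lambda'}{\lambda}\le\mu.\qquad∎$$

## B Proof of the Lower Bound

### B.1 The Construction

We first build a single-level objective with two parts. The *coarse* part has a large range but uses only very sparse messages. The *fine* part uses dense messages but has range $O(w)$. This small range allows us to hide it behind the inner expectation.

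**Auxiliary functions.** Fix a smooth nondecreasing $\Gamma:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put

$$\sigma(v)=\frac{v}{\sqrt{1+\|v\|^2}},\qquad \Phi(s)=1+\frac{s}{\sqrt{1+s^2}},\qquad \Psi(q)=\int_0^q\min\{s,(2-s)_+\}\,ds.$$

Note that $0\le\Psi\le1$. Let $R$ be the convex Huber function with $R(0)=0$ and $\nabla R(v)=v\min\{1,R_0/\|v\|\}$. The absolute constant $R_0\ge6$ is fixed below.

Write $u_+$ for the coordinatewise positive part of $u$. For $u,u'\in\mathcal E$, define the *link*

$$\mathcal L_\lambda(u,u')=\Gamma(\|u_+\|)\Big(1+\frac{\langle U_\lambda\sigma(u'),u\otimes u\rangle}{\|u\|^2}\Big)\in[0,2],$$

with value $0$ at $u=0$. It does not depend on $\theta$. By Lemma A.1(b),

$$\mathcal L_\lambda(s\varphi_\lambda,s'\varphi_{2\lambda})=\Gamma(s)\Phi(s')\qquad(s,s'\in\mathbb R).\tag{4}$$

**Variables.** Put $W=2w+1$, $\lambda_b=\mu^{B-b}$ for $0\le b\le B$, and $\lambda_{b,i}=2^{i-W}\lambda_b$ for $0\le i\le W$. The variable $z$ consists of a scalar $\tau$ and vectors $a_{b,i}\in\mathcal E$ for $b\in[B]$ and $i\in[W]$.

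We call $a_{b,1},\dots,a_{b,W}$ the $b$-th *chain*, and $v_b:=a_{b,W}$ its *checkpoint*. We also fix the constant vector $v_0=\varphi_{\lambda_0}(1,\dots,1)$. The *input* of chain $b$ is the following function of $z$:

$$a_{b,0}=20\sum_{0\le c\le B,\ |c-b|\le1}\mathcal D_{\lambda_c,\lambda_{b,0}}\big(\sigma(v_c),\sigma(v_c)\big).\tag{5}$$

Lemma A.1(c) applies to each term because $\lambda_{b,0}=\mu\lambda_{b-1}/2$. Thus a chain lowers the resolution of the nearby checkpoints and then raises it again by repeated doubling.

The scalar $\tau$ selects the chains that are in use. Put $\omega_b(\tau)=\Gamma(2-|\tau-b|)$ and

$$\beta_0=1-\Gamma(\tau),\qquad\beta_b=\Gamma(\tau-b+1)-\Gamma(\tau-b)\quad(b\in[B]),\qquad\beta_{B+1}=\Gamma(\tau-B).$$

The $\beta_b$ are nonnegative and sum to 1. Call $b$ *active* if $\beta_b(\tau)>0$. An active $b\in[B]$ has $b-\frac12<\tau<b+1$, so $\omega_b(\tau)=1$. Any two active indices differ by at most 1.

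Let $I_b(\tau)=\int_0^\tau\beta_b$. Then $I_0\le1$, $I_{B+1}\ge0$, and $I_b\in[0,1]$ for $b\in[B]$. Finally, put $o_0=1$, $o_{B+1}=0$, and $o_b=\Gamma(\|v_b\|)$ for $b\in[B]$.

**The two parts.** For $M,M'\in\mathcal M$, define

$$h_{\rm f}(z;M)=-\sum_{b=1}^B\omega_b(\tau)\sum_{i=1}^W\mathcal L_{\lambda_{b,i-1}}\big(\Pi_{\lambda_{b,i-1}}(M)a_{b,i-1},\ \Pi_{\lambda_{b,i}}(M)a_{b,i}\big),$$

$$h_{\rm c}(z;M')=K\sum_{b=0}^{B+1}(1-2o_b)I_b(\tau)+\Lambda\sum_{b=1}^B\Big[R(v_b)-2\Psi\big(\|(\Pi_{\lambda_b}(M')v_b)_+\|\big)\Big]+\frac16\sum_{b=1}^B\sum_{i=1}^{W-1}R(a_{b,i}).$$

Here $K$ and $\Lambda$ are absolute multiples of $w$, fixed below. Let

$$H_\theta(z)=\mathbb E\,h_{\rm c}(z;M')+\mathbb E\,h_{\rm f}(z;M),$$

where $M'$ is a message of density $\mu$ and $M$ is a message of density $1-\mu$.

### B.2 Proofs of the Intermediate Lemmas

Call a map *$A$-tame* if its values, its derivative and the Lipschitz constant of its derivative are all bounded by $A$.

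**Lemma B.1.** For all $M,M'\in\mathcal M$:

(a) The function $h_{\rm f}(\cdot;M)$ is nonpositive and $Cw$-tame. There is an absolute constant $C_1$ such that $|\partial_\tau h_{\rm f}|\le C_1w$, and $\|\nabla_{a_{b,i}}h_{\rm f}\|\le C_1$ for all $b\in[B]$ and $i\in[W]$.

(b) The gradient of $h_{\rm c}(\cdot;M')$ is $Cw$-Lipschitz and has norm at most $Cw\sqrt B$. Moreover, $h_{\rm c}(0;M')=0$ and $h_{\rm c}\ge-CwB$.

*Proof.* For $\phi\in\{\Gamma,\Psi\}$, the gradient of $u\mapsto\phi(\|u_+\|)$ is the map $v\mapsto\phi'(\|v\|)v/\|v\|$ evaluated at $u_+$. This map is bounded by $C$ and is $C$-Lipschitz, and $u\mapsto u_+$ is 1-Lipschitz. So both functions are $C$-tame in every dimension.

(a) The second factor of a link has first and second derivatives bounded by $C$ on $\|u\|\ge1/4$. The first factor vanishes on $\|u\|\le1/2$. Hence links are $C$-tame. The inputs (5) are $C$-tame because $\sigma$ is $C$-tame and each $\mathcal D$ is bilinear of norm at most 1. Each summand of $h_{\rm f}$ is therefore $C$-tame.

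Near any $\tau$, at most four of the $\omega_b$ are nonzero, so at most $4W$ summands contribute. Each vector $a_{b,i}$ enters at most four links. These facts give (a).

(b) Apart from the first sum, $h_{\rm c}$ is separable over the vectors $a_{b,i}$. The first sum couples $\tau$ with $v_b$ only through the mixed derivative $-2K\beta_b\nabla o_b$, which is nonzero for at most two $b$. Its second derivative in $\tau$, and in each $v_b$, is at most $CK$. This gives the Lipschitz bound.

The partial gradient is at most $Cw$ for $\tau$ and for each of the $B$ checkpoints. It is at most $C$ for each of the other $B(W-1)$ vectors. This gives the norm bound. Finally, $h_{\rm c}\ge-K(B+1)-2\Lambda B$. ∎

The function $h_{\rm f}$ does not involve $R_0$, $K$ or $\Lambda$. We now fix

$$R_0=6(C_1+1),\qquad K=(C_1+1)w,\qquad\Lambda=C_2w,$$

where $C_2$ is a sufficiently large absolute constant.

**Lemma B.2.** If $\|\nabla H_\theta(z)\|\le1/10$, then

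$$v_B\ne0\qquad\text{and}\qquad v_B^\top A_{1,\mu}(\theta)\,v_B\ge\tfrac14\|v_B\|^2.\tag{6}$$

*Proof.* **Step 1: bounds on the vectors.** For $1\le i<W$, the partial gradient in $a_{b,i}$ gives $\frac16\min\{\|a_{b,i}\|,R_0\}\le C_1+\frac1{10}$. Hence $\|a_{b,i}\|<R_0$.

Now let $v=v_b\ne0$ with $b\in[B]$, and put $q=\|(\Pi_{\lambda_b}(M')v)_+\|\le\|v\|$. The quantity $q$ is positively homogeneous in $v$. Differentiating $H_\theta$ along $v/\|v\|$ therefore gives

$$\min\{\|v\|,R_0\}-\frac{2\,\mathbb E[\Psi'(q)q]}{\|v\|}\le\frac{1/10+C_1+2K\|\Gamma'\|_\infty}{\Lambda}\le\frac14 .$$

Since $\Psi'\le1$, we get $\|v\|\le9/4<R_0$. Since $\Psi'(q)\le q$ and $\mathbb Eq^2\le v^\top A_{\lambda_b,\mu}v$, we also get $2v^\top A_{\lambda_b,\mu}v\ge\|v\|^2-\|v\|/4$. Consequently,

$$o_b>0\quad\Longrightarrow\quad\|v_b\|>\tfrac12\quad\text{and}\quad v_b^\top A_{\lambda_b,\mu}v_b\ge\tfrac14\|v_b\|^2.\tag{7}$$

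This also holds for $b=0$, by (3) and $\langle v_0,\varphi_{\lambda_0}(\theta)\rangle\ge e^{-\lambda_0D}=e^{-1/4}$.

**Step 2: the active indices.** We have

$$\partial_\tau H_\theta=K\sum_b\beta_b(\tau)(1-2o_b)+\mathbb E\,\partial_\tau h_{\rm f}.$$

If all active indices had $o_b=0$, or all had $o_b=1$, then $|\partial_\tau H_\theta|\ge K-C_1w\ge1$. So there are active indices $c$ and $b$, possibly equal, with $o_c>0$ and $o_b<1$. They satisfy $|c-b|\le1$, $c\le B$ and $b\ge1$.

If $b=B+1$, then $c=B$, and (7) gives (6). It remains to rule out $b\in[B]$. Suppose that $b\in[B]$, so that $\omega_b(\tau)=1$ and $\|v_b\|<1$.

**Step 3: reduction to scalars.** Put $s_{j,i}=\langle a_{j,i},\varphi_{\lambda_{j,i}}\rangle$ for $j\in[B]$ and $0\le i\le W$. Replace every projector $\Pi_\lambda(M)$ in $h_{\rm f}$ by $\varphi_\lambda\varphi_\lambda^\top$. By (4), the result is

$$h^\circ(z)=-\sum_{j=1}^B\omega_j(\tau)\sum_{i=1}^W\Gamma(s_{j,i-1})\Phi(s_{j,i}).$$

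Consider a derivative at $z$ along a unit direction within one vector $a_{b,i}$. It affects at most four links. For each of them it has the form

$$\big\langle\nabla\mathcal L(\Pi a,\Pi'a'),\ (\Pi\dot a,\Pi'\dot a')\big\rangle.$$

The vectors $a,a',\dot a,\dot a'$ do not depend on $M$, and they have norm at most $C$ by Step 1 and (5). By Lemma A.1(a), the replacement changes each projected vector by at most $C\sqrt\mu$ in mean. Since links are $C$-tame, the derivatives of $\mathbb Eh_{\rm f}$ and $h^\circ$ differ by at most $C\sqrt\mu$. This is at most $1/20$ because $w$ is large.

**Step 4: a descent direction in chain $b$.** By Lemma A.1(c), every term of (5) contributes a nonnegative amount to $s_{b,0}$. Keep only the term $c$. Then (3) and (7) give

$$s_{b,0}\ge20\cdot\frac{\|v_c\|^2/4}{1+\|v_c\|^2}\ge1 .$$

On the other hand, $s_{b,W}\le\|v_b\|<1$. Let $i\ge1$ be the first index with $s:=s_{b,i}<1$, so that $\Gamma(s_{b,i-1})=1$. Let $\partial$ denote the derivative in $a_{b,i}$ along $\varphi:=\varphi_{\lambda_{b,i}}$. Recall that $\Phi'(s)=(1+s^2)^{-3/2}$.

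*Case $i<W$.* The next link contributes $-\Gamma'(s)\Phi(s_{b,i+1})\le0$ to $\partial h^\circ$. Hence

$$\partial H_\theta\le\frac s6-\Phi'(s)+\frac1{20}\le-\frac16+\frac1{20}<-\frac1{10}.$$

The middle inequality is immediate for $s\le-1$. For $|s|<1$ it follows from $\Phi'(s)\ge2^{-3/2}>1/3$.

*Case $i=W$.* Now $|s|\le\|v_b\|<1$. There are four contributions to $\partial(\mathbb Eh_{\rm c}+h^\circ)$.

- The last link of chain $b$ contributes $-\Phi'(s)\le-1/3$.
- Write $\Pi=\Pi_{\lambda_b}(M')$. Since $\|v_b\|<1$, the term with coefficient $\Lambda$ contributes $\Lambda\big(s-2\,\mathbb E\langle(\Pi v_b)_+,\varphi\rangle\big)$. The vector $\varphi$ is nonnegative and is fixed by $\Pi$, so $\langle(\Pi v_b)_+,\varphi\rangle\ge\max\{0,s\}$. The contribution is therefore at most $-\Lambda|s|$.
- The term containing $o_b$ contributes at most $4K\|\Gamma'\|_\infty|s|$, because $\nabla o_b$ is radial and vanishes for $\|v_b\|\le1/2$.
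- The vector $v_b$ enters at most three of the $s_{j,0}$. It does so through expressions $v^\top Av/(1+\|v\|^2)$ with $A\varphi=\varphi$ and $0\preceq A\preceq I$. The derivative of such an expression along $\varphi$ is
$$\frac{2s}{1+\|v\|^2}\Big(1-\frac{v^\top Av}{1+\|v\|^2}\Big),$$
which has absolute value at most $2|s|$. These terms contribute at most $C|s|$.

For large $C_2$, the second contribution outweighs the last two. Thus $\partial H_\theta\le-\frac13+\frac1{20}<-\frac1{10}$.

Both cases contradict $\|\nabla H_\theta(z)\|\le1/10$. ∎

**The CSO instance.** Let $J\ge1$ be an integer and let $r\in(0,1]$. Add a variable $y\in\mathbb R^{[J]\times\mathcal M}$, whose space has standard basis $e_{j,\pi}$. Given $\theta$, every worker samples as follows.

- **Task.** Independently draw a uniform $j\in[J]$, a uniform pad $\pi\in\mathcal M$, a message $M$ of density $1-\mu$ and a message $M'$ of density $\mu$. Set $Z_j=M+\pi$, and draw $Z_i\in\mathcal M$ independently and uniformly for $i\ne j$. The task is $\zeta=(j,\pi,M',Z_1,\dots,Z_J)$.
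- **Inner sample.** Put $g_\eta(x)=x+\eta$. Here $\eta=(0,e_{j,\pi}/r)$ with probability $r^2$, and $\eta=0$ otherwise.
- **Outer sample.** Draw a uniform $i\in[J]$. Put $f_\xi(x)=20\epsilon r\,\bar f_\xi(x/r)$, where

$$\bar f_\xi(z,y)=h_{\rm c}(z;M')+K'R(y)+J\,u_i(z,y),\qquad u_i(z,y)=\sum_{\pi'\in\mathcal M}\chi(y-e_{i,\pi'})\,h_{\rm f}(z;Z_i-\pi').$$

The bump $\chi(y)=1-\Gamma(2\|y\|)$ equals 1 for $\|y\|\le1/4$ and 0 for $\|y\|\ge1/2$. The coefficient $K'$ is a sufficiently large absolute multiple of $w$. Let $F_\theta$ be the resulting objective (1).

**Lemma B.3.** The instance satisfies Assumptions 3.1–3.3 with $L_g=\sigma_g=1$, $S_g=0$ and

$$L_f\le Cw\epsilon\big(\sqrt B+J^{1-1/k}\big),\qquad S_f\le Cw\epsilon J^{1-1/p}/r,\qquad\Delta\le Cw\epsilon rB .$$

If $x=r(z,y)$ and $\|\nabla F_\theta(x)\|\le2\epsilon$, then $z$ satisfies (6).

*Proof.* The claims about $g$ follow from $\nabla g_\eta=I$ and $\mathbb E\|\eta\|^2=1$.

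The bumps $\chi(\cdot-e_{i,\pi'})$ have disjoint supports. By Lemma B.1(a), each $u_i$ is $Cw$-tame, and so is $\sum_iu_i$. Given the task, only the index $i$ is random. At any one point, $\nabla u_i\ne0$ for at most one $i$. At any two points, $\nabla u_i$ differs for at most two $i$. Hence

$$\|J\nabla u_i(x)\|_{k\mid\zeta}\le CwJ^{1-1/k},\qquad\|J\nabla u_i(x)-J\nabla u_i(x')\|_{p\mid\zeta}\le CwJ^{1-1/p}\|x-x'\|.$$

Together with Lemma B.1(b) and the scaling, these give the bounds on $L_f$ and $S_f$.

Since $g_\zeta(x)=x+(0,re_{j,\pi})$, we have $F_\theta(x)=20\epsilon r\bar F(x/r)$, where

$$\bar F(z,y)=\mathbb E\,h_{\rm c}(z;M')+K'\,\mathbb ER(y+e_{j,\pi})+\mathbb E\sum_{i=1}^Ju_i(z,y+e_{j,\pi}).$$

Thus $\bar F(0)\le K'/2$ and $\bar F\ge-CwB$, which gives the bound on $\Delta$.

Now suppose $\|\nabla F_\theta(x)\|\le2\epsilon$, that is, $\|\nabla\bar F(z,y)\|\le1/10$. On the sphere $\|y\|=1/4$, the radial derivative of $\mathbb ER(y+e_{j,\pi})$ is at least

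$$\tfrac14-\|\mathbb Ee_{j,\pi}\|=\tfrac14-(J3^D)^{-1/2}\ge\tfrac18.$$

By convexity, this bound persists outside the sphere. The last term of $\bar F$ has gradient at most $Cw$. Taking $K'\ge8(Cw+1)$ therefore forces $\|y\|<1/4$.

In this open ball, the only nonzero bump is the one with $(i,\pi')=(j,\pi)$, and it equals 1. Since $Z_j-\pi=M$, we get $\bar F(z,y)=H_\theta(z)+K'\mathbb ER(y+e_{j,\pi})$ there. Lemma B.2 now applies. ∎

**Lemma B.4.** Let $\theta$ be uniform on $\{\pm1\}^D$. Suppose that a learner draws at most $n$ samples, where

$$n\le\frac{B\max\{1,J/Q\}}{16r^2}\qquad\text{and}\qquad n\mu\le\frac12 .$$

Then $\mathbb P(\|\nabla F_\theta(\hat x)\|\le2\epsilon)\le1/4$.

*Proof.* We give the learner extra information. When it draws a task, it sees $M'$, the indices $i_1,\dots,i_Q$ of all its outer samples, and $Z_{i_1},\dots,Z_{i_Q}$. These determine all $Q$ outer functions. An inner sample is either zero or reveals $(j,\pi)$.

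Fix $\theta$. Because $\pi$ is uniform, $Z_1,\dots,Z_J$ are independent and uniform, and they are independent of $(j,M,M')$. So the initial view of a task is independent of $(j,M)$. If $j\in\{i_1,\dots,i_Q\}$, the pad is $\pi=Z_j-M$. Otherwise the pad is uniform and independent of the initial view.

The interaction can therefore be simulated exactly. The simulator uses coins independent of $\theta$ and two lists of independent messages: $M'_1,\dots,M'_n$ of density $\mu$, and $M_1,M_2,\dots$ of density $1-\mu$.

- For a new task, it uses the next sparse message and draws the indices and the $Z_i$ uniformly.
- Each inner sample is nonzero with probability $r^2$.
- At a task's first nonzero inner sample, it draws $j$ uniformly. If $j\in\{i_1,\dots,i_Q\}$, it reads the next dense message $M$ and sets $\pi=Z_j-M$. Otherwise it draws $\pi$ uniformly.

Given the past, an inner sample causes a read with probability at most $r^2\min\{1,Q/J\}$. The expected number of reads is thus at most $B/16$. By Markov's inequality, it exceeds $B/2$ with probability at most $1/8$. In that event we stop the simulation and output $0$.

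The output of the stopped simulation is measurable with respect to the $\sigma$-field $\mathcal G$ generated by the coins, $M'_1,\dots,M'_n$ and $M_1,\dots,M_{B/2}$. Let $\mathcal U$ be the set of coordinates that none of these messages reveals. Each coordinate lies in $\mathcal U$ independently, with probability $(1-\mu)^n\mu^{B/2}\ge\mu^{B/2}/2$. Given $\mathcal G$, the signs $\theta_i$ with $i\in\mathcal U$ are independent and uniform.

The matrix $I-\frac12(P_1^++P_1^-)$ has eigenvalues $(1\pm e^{-1})/2\ge1/4$. Therefore

$$\big\|\mathbb E[A_{1,\mu}(\theta)\mid\mathcal G]\big\|\le(1-\mu/4)^{|\mathcal U|}.$$

By the conditional Markov inequality, the stopped output satisfies (6) with probability at most

$$4\,\mathbb E(1-\mu/4)^{|\mathcal U|}\le4\exp\big(-\mu^{B/2+1}D/8\big)\le4\exp\big(-1/(32\mu)\big)\le\frac18 .$$

Here we used $D=\mu^{-B}/4$, $B\ge4$ and the fact that $w$ is large. By Lemma B.3, the learner succeeds with probability at most $1/8+1/8$. ∎

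### B.3 Proof of Theorem 4.1

*Proof.* First assume $L_g,\sigma_g\ge1$. Set $w=\lceil7\log_2(1/\epsilon)\rceil$, so that $\mu\le\epsilon^7$. Set $\delta=C_3w\epsilon$, where $C_3\ge1$ will depend only on $L_f$, $S_f$ and $\Delta$. For an integer $J$ with $1\le J\le\delta^{-k'}$, choose

$$r=\delta J^{1-1/p},\qquad B=2\Big\lfloor\frac1{2\delta r}\Big\rfloor .$$

Since $k'\le2$ and $p\le2$, we have $\delta\le r\le1$. For small $\epsilon$, we also have $B\ge\max\{4,1/(2\delta r)\}$.

The four quantities $\delta\sqrt B$, $\delta J^{1-1/k}$, $\delta J^{1-1/p}/r$ and $\delta rB$ are all at most 1. So the three bounds of Lemma B.3 are at most $2C/C_3$. For large $C_3$, the instance satisfies Assumptions 3.1–3.3 with the prescribed constants.

We have $BJ/r^2\le\delta^{-6}\le\epsilon^{-6}$, so the first condition of Lemma B.4 implies the second. The lemma therefore applies to every learner with

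$$n\le\frac{\max\{1,J/Q\}}{32\,\delta r^3}=\frac{\max\{1,J/Q\}}{32}\,\delta^{-4}J^{3/p-3}.$$

Averaging over $\theta$ yields a fixed $\theta$ on which that learner fails with probability at least $3/4$.

For $J=1$, the threshold is $\delta^{-4}/32$. For $p<3/2$ and $J=\lfloor\delta^{-k'}\rfloor$, it is at least

$$\frac{\delta^{-4}J^{3/p-2}}{32Q}\ge\frac{\delta^{-\gamma}}{64Q}.$$

Choose whichever $J$ gives the larger threshold. For $p\ge3/2$ we have $\gamma=4$, and $J=1$ suffices. Since $\delta=\Theta(\tilde\epsilon)$, the theorem follows in this case.

For general $L_g$ and $\sigma_g$, put $a=\min\{1,L_g,\sigma_g\}$. Replace $g_\eta$ by $ag_\eta$ and $f_\xi$ by $f_\xi(\cdot/a)$. This changes neither $F$ nor the learner's information. Enlarging $C_3$ by the factor $a^{-2}$ restores the bounds on $L_f$ and $S_f$. ∎

## C Proof of the Upper Bound

In this appendix, $C$ may depend on the problem constants and on $p$ and $k$. We write $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$ and $s_\ell=2^{-\ell}$. Define $\vartheta\in[0,1]$ by

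$$\frac12=\frac\vartheta p+\frac{1-\vartheta}k,$$

taking $\vartheta=1$ if $p=2$.

The moment bounds allow differentiation under the expectations. By Jensen's inequality, $f_\zeta$ is $L_f$-Lipschitz and $S_f$-smooth, and $g_\zeta$ is $L_g$-Lipschitz and $S_g$-smooth. Hence $F$ is $S_F$-smooth with $S_F=S_gL_f+S_fL_g^2$.

### C.1 Proofs of the Intermediate Lemmas

**Lemma C.1.** For every $x$ and $m$, $\|\mathbb EG_m(x;\xi)-\nabla F(x)\|\le C/\sqrt m$.

Moreover, fix the anchors, with $\|z_\ell-z_{\ell-1}\|\le s_\ell$ if $\ell\ge1$. Let $\bar Y_\ell$ be the conditional mean of $Y_\ell$ given the task and the inner batches. Then

$$\|Y_\ell\|_p\le Cs_\ell,\qquad\|Y_\ell\|_2\le Cs_\ell^\vartheta,\qquad\|\bar Y_\ell\|_2\le Cs_\ell .$$

*Proof.* Let $s\le1$, $\|x-x'\|\le s$ and $m\ge s^{-2}/4$. Write

$$G_m(x;\xi)-\nabla g_\zeta(x')^\top\nabla f_\xi(g_\zeta(x'))=X_1+X_2,$$

where

$$X_1=\widehat{\nabla g}_m(x)^\top\big[\nabla f_\xi(\hat g_m(x))-\nabla f_\xi(g_\zeta(x'))\big],\qquad X_2=\big[\widehat{\nabla g}_m(x)-\nabla g_\zeta(x')\big]^\top\nabla f_\xi(g_\zeta(x')).$$

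Given the task, the outer sample and the two batches are independent. For a fixed vector $v$, the average $\widehat{\nabla g}_m(x)^\top v$ has conditional variance at most $L_g^2\|v\|^2/m$. Hence

$$\|X_2\|_2\le L_f(L_g/\sqrt m+S_gs)\le Cs.$$

Put $\varrho=\|\hat g_m(x)-g_\zeta(x')\|$, so that $\|\varrho\|_2\le\sigma_g/\sqrt m+L_gs\le Cs$. Condition on the task and on $\hat g_m$. The bracket in $X_1$ then has $p$-norm at most $S_f\varrho$ and $k$-norm at most $2L_f$. By Hölder's inequality, its 2-norm is at most $(S_f\varrho)^\vartheta(2L_f)^{1-\vartheta}$. The Jacobian factor is conditionally independent of the bracket and has 2-norm at most $L_g$. By Jensen's inequality, $\|X_1\|_p\le Cs$ and $\|X_1\|_2\le Cs^\vartheta$.

Taking $x'=x$ and $s=m^{-1/2}$ gives the bias bound. For $\ell\ge1$, apply the estimates to both terms of $Y_\ell$ with $x'=z_\ell$ and $s=s_\ell$, and subtract. For $\bar Y_\ell$, repeat the argument with $f_\zeta$ in place of $f_\xi$; this function satisfies Assumption 3.1 with $p=2$. For $\ell=0$, all three bounds follow from $\|Y_0\|_2\le L_fL_g$. ∎

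**Lemma C.2.** Put $e_\ell(\nu)=\min\{s_\ell\nu^{1/p-1},\ s_\ell^\vartheta\nu^{-1/2}\}$. For anchors as in Lemma C.1,

$$\mathbb E\|d_\ell-\mathbb EY_\ell\|\le Cs_\ell/\sqrt{n_\ell}+C\,e_\ell(n_\ell Q_\ell).$$

*Proof.* Let $X_i$ be independent centered random vectors, and let $q\in[1,2]$. Symmetrization and Jensen's inequality give

$$\mathbb E\Big\|\sum_iX_i\Big\|^q\le2^q\,\mathbb E\Big(\sum_i\|X_i\|^2\Big)^{q/2}\le2^q\sum_i\mathbb E\|X_i\|^q .$$

The error is the average of $n_\ell$ independent copies of $\bar Y_\ell-\mathbb EY_\ell$, plus the average of $n_\ell Q_\ell$ terms $Y_\ell-\bar Y_\ell$. The latter terms are independent and centered given the tasks and the inner batches. Apply the inequality with $q=2$ to the first average. Apply it conditionally, with both $q=p$ and $q=2$, to the second. Then use Lemma C.1. ∎

**Lemma C.3.** There are $\nu_0,\dots,\nu_L>0$ such that

$$\sum_\ell e_\ell(\nu_\ell)\le C\delta,\qquad\sum_\ell s_\ell^{-3}\nu_\ell\le C\delta^{1-\gamma},\qquad\sum_\ell s_\ell^{-1}\nu_\ell\le C\delta^{-3},$$

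with an extra factor $L^4$ in the second bound when $p=3/2$.

*Proof.* We first choose $\nu_\ell'$ satisfying the first two bounds. Recall that $\delta\le s_\ell\le1$.

*Case $p<3/2$.* Put $J=\delta^{-k'}$ and $r=\delta J^{1-1/p}$. Since $\delta J^{1-1/k}=1$,

$$r^\vartheta=(\delta J^{1-1/p})^\vartheta(\delta J^{1-1/k})^{1-\vartheta}=\delta J^{1/2}.$$

Fix $\alpha>3$ with $\alpha(1-1/p)<1$, and set

$$\nu'_\ell=\begin{cases}J(s_\ell/r)^{5/2},&s_\ell\ge r,\\ J(s_\ell/r)^{\alpha},&s_\ell<r.\end{cases}$$

In the first range, $e_\ell(\nu'_\ell)\le\delta(s_\ell/r)^{\vartheta-5/4}$. In the second, $e_\ell(\nu'_\ell)\le\delta(s_\ell/r)^{1-\alpha(1-1/p)}$. Both decay geometrically away from $s_\ell=r$. The same is true of $s_\ell^{-3}\nu_\ell'$, whose value at $s_\ell=r$ is $Jr^{-3}=\delta^{1-\gamma}$.

*Case $p>3/2$.* Fix $\alpha<3$ with $\alpha(1-1/p)>1$, and set $\nu'_\ell=(s_\ell/\delta)^\alpha$. Then $e_\ell(\nu_\ell')\le\delta(s_\ell/\delta)^{1-\alpha(1-1/p)}$ and $s_\ell^{-3}\nu'_\ell=\delta^{-3}(s_\ell/\delta)^{\alpha-3}$. Both sums are geometric.

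*Case $p=3/2$.* Set $\nu'_\ell=(Ls_\ell/\delta)^3$. Then $e_\ell(\nu'_\ell)\le\delta/L$ and $s_\ell^{-3}\nu_\ell'=L^3\delta^{-3}$.

Finally, put $\nu_\ell''=\delta^{-2}(s_\ell/\delta)^{1/2}$ and $\nu_\ell=\min\{\nu_\ell',\nu_\ell''\}$. Since $e_\ell(\nu''_\ell)\le\delta(s_\ell/\delta)^{-1/4}$, the first two bounds still hold. The third follows from $s_\ell^{-1}\nu''_\ell=\delta^{-3}(s_\ell/\delta)^{-1/2}$. ∎

### C.2 Proof of Theorem 4.5

*Proof.* Take

$$n_\ell=\big\lceil(s_\ell/\delta)^{5/2}+\nu_\ell/Q_\ell\big\rceil.$$

Whenever level $\ell-1$ is refreshed, so is level $\ell$. Their latest refresh times differ by at most $2^{L-\ell}$ steps, so $\|z_\ell-z_{\ell-1}\|\le s_\ell$. For the same reason, the stored $d_\ell$ was always computed at the current anchors.

Write $\bar G_\ell(x)=\mathbb EG_{4^\ell}(x;\xi)$. Given the history before its refresh, $d_\ell$ has mean $\bar G_\ell(z_\ell)-\bar G_{\ell-1}(z_{\ell-1})$, where the second term is absent for $\ell=0$. Since $z_L=x_t$, these means sum to $\bar G_L(x_t)$. The triangle inequality and Lemmas C.1–C.3 give

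$$\mathbb E\|u_t-\nabla F(x_t)\|\le C\delta+C\sum_\ell\Big[\delta(s_\ell/\delta)^{-1/4}+e_\ell(\nu_\ell)\Big]\le C\delta .$$

By smoothness, a normalized step satisfies

$$F(x_{t+1})\le F(x_t)-\delta\|\nabla F(x_t)\|+2\delta\|u_t-\nabla F(x_t)\|+\tfrac12S_F\delta^2 .$$

Summing over $t<T=\delta^{-2}$ yields

$$\mathbb E\|\nabla F(\hat x)\|\le\frac{\Delta}{\delta T}+C\delta\le C_4\delta$$

for a constant $C_4$. Choose the smallest $L\ge1$ with $C_42^{-L}\le\epsilon$. Each iteration takes one communication round, so there are $O(\epsilon^{-2})$ rounds.

Level $\ell$ is refreshed $1/(\delta s_\ell)$ times. Each of its tasks costs at most $1+Q_\ell+3\cdot4^\ell\le5s_\ell^{-2}$ samples. Since $1/Q_\ell\le1/Q+s_\ell^2$, the total number of samples is at most

$$\frac{10}\delta\sum_\ell\Big[s_\ell^{-3}(s_\ell/\delta)^{5/2}+\frac{s_\ell^{-3}\nu_\ell}Q+s_\ell^{-1}\nu_\ell\Big]\le C\Big(\delta^{-4}+\frac{\delta^{-\gamma}}Q\Big),$$

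with the extra factor $L^4$ when $p=3/2$. Tasks are assigned to uniformly random workers, so each worker draws a $1/N$ fraction of this total in expectation. ∎
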